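\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Simpler Proofs for Auto-Regressive Forward-Backward Models\\
via One-Step Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forward-backward (FB) representation factorizes the successor measures
of a family of policies. \citet{cetin} let the backward features depend
on the task vector. Their main theorem states that an exact factorization
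of this kind still yields an optimal policy for every reward. We simplify
its proof, and the proof of their companion result on expressivity.

First, we obtain optimality from one telescoping sum. The effect on the
successor measure of changing a single action lies in a fixed
finite-dimensional half-space, and every policy is reached by a series of
such changes. No Bellman equation, contraction or optimality criterion is
used. The argument covers unbounded rewards, which the theorem allows but
its original proof excludes.

Second, we obtain universal approximation of task encodings from one
explicit formula. It replaces a Taylor expansion, and needs only
continuity.
\end{abstract}

\section{Introduction}

Zero-shot reinforcement learning asks for an agent that is trained without
rewards and then acts well for a reward revealed later. FB representations
\citep{fb21,fb23} meet this goal when they are exact: a reward is encoded
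as a vector $z$ by averaging it against backward features $B$, and a
pre-trained policy $\pi_z$ is optimal for it. \citet{cetin} extend this
guarantee to features $B(s,z)$ that depend on $z$ (their Theorem~3.2,
generalized in their Theorem~A.2). They also show that two levels of such
features can approximate any continuous task encoding vanishing at zero
(their Theorem~A.3).

The shortest proof of the guarantee that we know is that of \citet{fb21},
which \citet{cetin} adapt. It checks that $\pi_z$ is greedy for its own
$Q$-function, and quotes the \emph{greedy criterion} of dynamic
programming, by which such a policy is optimal.

The quotation carries the entire comparison between $\pi_z$ and other
policies. On finite problems the criterion is equivalent to the optimality
claim being proved, and for unbounded rewards it is false
(Section~\ref{sec:discussion}). Here we make the comparison directly.

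\begin{itemize}
\item We prove the main theorem by adding up one-step deviations
(Section~\ref{sec:opt} and Appendix~\ref{app:opt}). The sum is taken over
measures, and the reward is integrated afterwards. The proof quotes no
result on Markov decision processes.

\item The same proof, with no extra case, handles goal spaces,
action-independent baselines, history-dependent competitors and unbounded
rewards.

\item We prove the approximation theorem by writing down the second-level
features (Section~\ref{sec:univ} and Appendix~\ref{app:univ}). The
original argument uses a lemma on $C^3$ functions, although the theorem
concerns continuous ones. Ours applies to these directly.
\end{itemize}

Our three theorems have the same numbers as their counterparts in
\citet{cetin}.

\section{Preliminaries: Notation, Successor Measures and Returns}
\label{sec:prelim}

\paragraph{Decision process, policies.}
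Fix a state space $S$, an action space $A$, a transition kernel $P$, a
discount factor $\gamma\in(0,1)$, and a data distribution $\rho$ on $S$.
The spaces are arbitrary measurable spaces, and all maps are measurable.
A policy $\sigma$ may be randomized and may depend on the history. To
\emph{run $\sigma$ from $(s_0,a_0)$} is to draw
$s_t\sim P(\cdot\mid s_{t-1},a_{t-1})$ and let $\sigma$ choose $a_t$, for
$t=1,2,\ldots$ Integrals in hypotheses are understood to converge
absolutely.

\paragraph{Successor measures, returns.}
The successor measure of this run, and its return for a reward
$r\colon S\to\R$, are
\begin{equation}
\label{eq:MQ}
M^\sigma(s_0,a_0):=\sum_{t\ge1}\gamma^t\,\mathrm{Law}(s_t),
\qquad
Q_r^\sigma(s_0,a_0):=\sum_{t\ge1}\gamma^t\,\E[r(s_t)]
=\int r\,\dd M^\sigma(s_0,a_0).
\end{equation}
A stationary policy $\pi$ is \emph{optimal} if $Q_r^\pi\ge Q_r^\sigma$
everywhere for every $\sigma$, and $\pi$ plays maximizers of
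$Q_r^\pi(s,\cdot)$. We then write $Q_r^\star=Q_r^\pi$.

\citet{cetin} start $M$ at $t=1$ but $Q$ at $t=0$. Under that convention,
$r(s)$ must be added to the formula for $Q_r^\star(s,a)$ in
Theorem~\ref{thm:main}. The optimal policies are the same.

\section{Proving the Forward-Backward Guarantees Directly}

\subsection{One-Step Deviations for Zero-Shot Optimality}
\label{sec:opt}

\paragraph{Intuition: change one action at a time.}
The FB model says that playing $a$ at $s$, and following $\pi_z$ from then
on, produces the measure $F(s,a,z)^\top B\rho$. So if an agent overrides
$\pi_z$ once, it subtracts from its successor measure a term
$v^\top B\rho$, where $v$ is a difference of two values of $F$. Since
$\pi_z$ maximizes $F^\top z$, we have $v^\top z\ge0$.

Following another policy amounts to overriding $\pi_z$ at time $1$, then
at time $2$, and so on. The vectors $v$ add up, and the sum still
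satisfies $v^\top z\ge0$. When $z$ encodes the reward $r$, the return
lost is
\[
\int r\,v^\top B\,\dd\rho=v^\top z\ge0.
\]

\paragraph{Zero-shot optimality: formal statement.}
The following definition and theorem are due to \citet{cetin}.

\begin{definition}
A map $B(s,z)$ with values in $\R^d$ is \emph{auto-regressive} in
$z\in\R^d$ if each coordinate has the form $B_i(s,z_1,\ldots,z_{i-1})$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $F\colon S\times A\times\R^d\to\R^d$, $B\colon S\times\R^d\to\R^d$
and stationary policies $(\pi_z)_{z\in\R^d}$ satisfy, for all $s,a,z$,
\begin{equation}
\label{eq:FB}
M^{\pi_z}(s,a)=F(s,a,z)^\top B(\cdot,z)\,\rho,
\qquad
\pi_z(s)\in\argmax_{a'}F(s,a',z)^\top z.
\end{equation}
Let $r$ be any reward, and let $z_r$ solve
\begin{equation}
\label{eq:z}
z_r=\int r\,B(\cdot,z_r)\,\dd\rho.
\end{equation}
Then $\pi_{z_r}$ is optimal for $r$, and
$Q_r^\star(s,a)=F(s,a,z_r)^\top z_r$.

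For auto-regressive $B$, equation \eqref{eq:z} is solved by setting
$z_i=\int r\,B_i(\cdot,z_1,\ldots,z_{i-1})\,\dd\rho$ for $i=1,\ldots,d$
in turn, whenever these integrals are defined.
\end{theorem}

Ties in \eqref{eq:FB} may be broken deterministically or at random. The
proof is in Appendix~\ref{app:opt}, where it is written for goal spaces
and baselines, since these require no further argument.

\subsection{A Single Formula for Nonlinear Task Encoding}
\label{sec:univ}

On a finite state space, two-level features encode a reward in two passes:
\[
z_1=\E_{s\sim\rho}[r(s)B_1(s)],
\qquad
z_2=\E_{s\sim\rho}[r(s)B_2(s,z_1)].
\]
Here $z_1$ and $z_2$ are blocks of coordinates. The aim is to have
$z_2\approx\zeta(r)$ for a prescribed continuous map $\zeta$ with
$\zeta(0)=0$.

As in \citet{cetin}, a rescaled one-hot $B_1$ gives $z_1=r$. The second
pass can then compute $\sum_s r(s)^2/\norm{r}^2=1$, and multiply it by
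$\zeta(r)$. To keep the features continuous, we bound the denominator away
from zero. This affects only small rewards, for which $\zeta(r)$ is small
anyway. Theorem~\ref{thm:univ} gives the details.

\section{Comparison and Discussion}
\label{sec:discussion}

\paragraph{What is removed.}
Written out in full, the earlier proof identifies $Q_r^{\pi_{z_r}}$,
derives its Bellman equation, and turns this into the Bellman optimality
equation by greediness. It then shows that a bounded solution of that
equation dominates every return. This is done by a contraction argument or
by iterating an inequality and bounding the remainder
\citep{puterman,rawat}. Unbounded rewards would need a further argument.
In our proof, the single sum \eqref{eq:sum} replaces everything after the
identification of $Q_r^{\pi_{z_r}}$.

\paragraph{The greedy criterion contains the difficulty.}
The proof of the criterion belongs in this comparison, because
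Theorem~\ref{thm:main} gives the criterion back by a change of
coordinates. Let $S$ be finite, let $\rho$ be uniform, and let $\pi$ be
greedy for $Q_r^\pi$, where $r\ne0$. View rewards and measures as vectors
in $\R^S$, with standard basis $(e_s)$. For $z\ne0$ take a rescaled
orthogonal matrix $U_z$ with $U_zr=z$, and let $U_0$ be the identity. Set
\[
\pi_z=\pi,\qquad
B(s,z)=U_ze_s/\rho(s),\qquad
F(s,a,z)=(U_z^{-1})^\top M^\pi(s,a).
\]
Then $F^\top z=Q_r^\pi$ for $z\ne0$, so \eqref{eq:FB} holds, and $z_r=r$
solves \eqref{eq:z}. The theorem now says that $\pi$ is optimal.

\paragraph{The greedy criterion fails for unbounded rewards.}
The following example is of a classical kind \citep[compare][]{strauch}.
From a state $n\in\{0,1,\ldots\}$, the action \emph{wait} leads to $n+1$.
The action \emph{pay} leads to a state $n'$, and from there to an
absorbing state. The reward is $-(2/\gamma)^n$ at $n'$ and $0$ elsewhere.
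The policy that always pays has
\[
Q(n,\text{pay})=-\gamma(2/\gamma)^n
\;>\;-2\gamma(2/\gamma)^n=Q(n,\text{wait}).
\]
It is greedy for its own finite $Q$-function, yet waiting forever is
better. So Theorem~\ref{thm:main} depends on more than greediness. Our
proof uses the fact that $d$ is finite.

\paragraph{Limitations.}
If one grants the greedy criterion and needs only bounded rewards, the
earlier reduction takes fewer lines than our proof. The gain is in the
complete argument for the theorem as stated. For bounded rewards, our sum
integrates to a classical identity (Section~\ref{sec:related}), and we
claim no new principle of dynamic programming.

The theorem also assumes an exact finite-rank model, which is restrictive
\citep{zheng}. We do not study approximate models or training.

\section{Related Work}
\label{sec:related}

Successor representations \citep{dayan} led to universal successor
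features \citep{borsa} and to successor measures \citep{blier}.
\citet{fb21} proved FB optimality for bounded rewards and
task-independent $B$, including the versions with goal spaces and
baselines. \citet{bagatella} give an entropy-regularized analogue, also
for bounded rewards. \citet{zheng} study when exact FB representations
exist.

Comparing two policies by changing one decision at a time is an old idea.
It underlies policy improvement \citep{howard}, the one-shot deviation
principle \citep{blackwell}, and the performance difference lemma
\citep{kakade}. Identity \eqref{eq:sum} is that lemma for measures.
Related identities for occupancy measures are standard in online learning
\citep[Appendix~D.3]{jin}. Our intermediate measures $\mu_n$ are a version
of the fixed-time switching successor measures that \citet{stojanovic} use
for hierarchical control.

Dynamic programming with unbounded rewards usually assumes a growth
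condition \citep{harrison,puterman}. It is also known that low-rank
dynamics confine occupancy measures to a finite-dimensional family
\citep[Appendix~B]{barakat}. Our contribution is the observation that the
FB equations put every one-step deviation in one finite-dimensional
half-space. This settles the sign and the convergence of the sum together.
We have not seen this argument used for FB before.

In the approximation theorem, the choice of $B_1$ comes from
\citet{cetin}. So does the division by a squared norm, which they apply to
a Taylor remainder and we apply, with a cutoff, to $\zeta$ itself.
Lemma~\ref{lem:relu} is a weak form of the usual universal approximation
theorem \citep{leshno}, proved with the extension formula of
\citet{mcshane}.

\section{Conclusions}

An exact FB model is optimal because every competing policy differs from
$\pi_z$ by a sum of deviations in one half-space. Summing them as measures
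removes the need for Bellman equations and for bounded rewards.

The expressivity of two-level features follows from one explicit formula,
with no smoothness assumption on the target encoding.

\appendix

\section{Auto-Regressive FB: General Statements and Proofs}

\subsection{Proof of Theorem~\ref{thm:main}, with Goal Spaces and Baselines}
\label{app:opt}

Let the reward depend on a goal $g_t=\phi(s_t,a_t)$ in a measurable space
$G$, and let $\rho$ be any measure on $G$. Define $M^\sigma$ and
$Q_r^\sigma$ by \eqref{eq:MQ}, with $g_t$ in place of $s_t$ and both sums
starting at $t=0$. When $g_t=s_t$, we also allow both sums to start at
$t=1$. This does not affect the proof, because the time-$0$ term then
cancels in each difference of successor measures below.

\begin{definition}[FB with a baseline]
\label{def:ext}
Consider maps $F\colon S\times A\times\R^d\to\R^d$,
$B\colon G\times\R^d\to\R^d$ and $\bar m\colon S\times\R^d\times G\to\R$,
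and stationary policies $\pi_z$. They form an \emph{extended FB
representation} if, for all $s,a,z$,
\begin{equation}
\label{eq:ext}
M^{\pi_z}(s,a)=\bigl(F(s,a,z)^\top B(\cdot,z)+\bar m(s,z,\cdot)\bigr)\rho,
\qquad
\pi_z(s)\in\argmax_{a'}F(s,a',z)^\top z.
\end{equation}
\end{definition}

\begin{theorem}[Optimality of extended FB representations]
\label{thm:ext}
Given an extended FB representation and a reward $r\colon G\to\R$, let $z$
satisfy $z=\int r\,B(\cdot,z)\,\dd\rho$. Suppose that
$r\,\bar m(s,z,\cdot)$ is $\rho$-integrable for each $s$. Then $\pi_z$ is
optimal, and
\begin{equation}
\label{eq:Q}
Q_r^\star(s,a)=F(s,a,z)^\top z+\int r\,\bar m(s,z,\cdot)\,\dd\rho.
\end{equation}
For auto-regressive $B$, the recursion of Theorem~\ref{thm:main} solves
the equation for $z$.
\end{theorem}

Theorem~\ref{thm:main} is the case $g_t=s_t$, $\bar m=0$. For bounded $r$,
the condition on $\bar m$ follows from \eqref{eq:ext}, so Theorem~A.2 of
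\citet{cetin} is covered too.

\begin{proof}
Write $\pi$, $F(s,a)$, $B$ for $\pi_z$, $F(s,a,z)$, $B(\cdot,z)$. Let $L$
be the space of finite signed measures of the form $v^\top B\rho$ with
$v\in\R^d$, so that $\dim L\le d$. By the equation for $z$, the reward is
integrable against $v^\top B\rho$, with integral $v^\top z$. Set
\[
H:=\Bigl\{\mu\in L:\int r\,\dd\mu\ge0\Bigr\},
\]
which is a closed half-space of $L$, or all of $L$.

Run any policy $\sigma$ from $(s_0,a_0)$, and let $a_n^*\sim\pi(s_n)$ be
the action that $\pi$ would play at time $n$. As $a_n^*$ maximizes
$F(s_n,\cdot)^\top z$, the model \eqref{eq:ext} gives
\[
D_n:=M^\pi(s_n,a_n^*)-M^\pi(s_n,a_n)
=\bigl(F(s_n,a_n^*)-F(s_n,a_n)\bigr)^\top B\rho\;\in\;H.
\]

Let $\mu_n$ be the successor measure from $(s_0,a_0)$ when $\sigma$
chooses $a_1,\ldots,a_n$ and $\pi$ chooses all later actions. Then
$\mu_0=M^\pi(s_0,a_0)$. Also $\mu_n\to M^\sigma(s_0,a_0)$, since the times
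after $n$ carry mass $\gamma^{n+1}/(1-\gamma)$. The runs defining
$\mu_{n-1}$ and $\mu_n$ agree until they reach $s_n$. There one plays
$a_n^*$, the other plays $a_n$, and both continue with $\pi$. Hence
$\mu_{n-1}-\mu_n=\gamma^n\,\E[D_n]$, and summing over $n$ gives
\begin{equation}
\label{eq:sum}
M^\pi(s_0,a_0)-M^\sigma(s_0,a_0)=\sum_{n\ge1}\gamma^n\,\E[D_n].
\end{equation}

Each $D_n$ has total variation at most $2/(1-\gamma)$. So the $D_n$ are
uniformly bounded random vectors of the finite-dimensional space $L$, with
values in $H$, and the right side of \eqref{eq:sum} lies in $H$.
Integrating $r$ in \eqref{eq:ext} shows that $Q_r^\pi$ is the right side
of \eqref{eq:Q}, which is finite and is maximized by the actions of $\pi$.
Integrating $r$ in \eqref{eq:sum} then shows that $Q_r^\sigma$ is finite
and at most $Q_r^\pi$.

Finally, if $B$ is auto-regressive, the $i$-th coordinate of the equation
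for $z$ gives $z_i$ in terms of $z_1,\ldots,z_{i-1}$. This is the stated
recursion.
\end{proof}

\subsection{Universal Approximation with Two Levels}
\label{app:univ}

States are given to networks as one-hot vectors $e_s$, and $\norm{\cdot}$
is the Euclidean norm.

\begin{theorem}[Two levels approximate every continuous encoding]
\label{thm:univ}
Let $S$ be finite, and let $\rho$ be a probability distribution of full
support on $S$. Let $\zeta\colon\R^S\to\R^d$ be continuous, with
$\zeta(0)=0$. For all $R,\varepsilon>0$ there are ReLU networks $B_1,B_2$
such that every reward with $\norm{r}\le R$ satisfies
\[
\bigl\|\E_{s\sim\rho}[r(s)B_2(s,z_1)]-\zeta(r)\bigr\|\le\varepsilon,
\qquad\text{where } z_1=\E_{s\sim\rho}[r(s)B_1(s)].
\]
\end{theorem}

Full support and the radius $R$ are implicit in \citet{cetin}, and both
are needed. The encoding ignores $r(s)$ when $\rho(s)=0$, and with
Lipschitz networks it grows at most quadratically in $r$.

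\begin{lemma}
\label{lem:relu}
A continuous function $f$ on a compact set $K\subset\R^m$ is a uniform
limit of ReLU networks.
\end{lemma}

\begin{proof}
We may take $f$ real-valued. Fix $\eta>0$. As $f$ is bounded and uniformly
continuous, there is $\Lambda>0$ with
$|f(x)-f(y)|\le\eta+\Lambda\norm{x-y}_1$ on $K$. Take a finite set
$Y\subset K$ that comes within $\ell^1$-distance $\eta/\Lambda$ of every
point of $K$, and put
\[
N(x):=\max_{y\in Y}\bigl(f(y)-\Lambda\norm{x-y}_1\bigr).
\]
For $x\in K$, every term is at most $f(x)+\eta$, and the term of the
nearest $y$ is at least $f(x)-3\eta$. The function $N$ is a ReLU network,
since $|u|=u_++(-u)_+$ and $\max(u,v)=v+(u-v)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Choose $\delta>0$ such that $\norm{\zeta(x)}\le\varepsilon/2$ whenever
$\norm{x}\le\delta$. Set
\[
B_1(s):=\frac{e_s}{\rho(s)},
\qquad
b(s,x):=\frac{x_s\,\zeta(x)}{\rho(s)\max(\norm{x}^2,\delta^2)}.
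\]
Then $B_1$ is a linear layer, $z_1=r$, and
\[
\E_{s\sim\rho}[r(s)\,b(s,z_1)]
=\min\bigl(1,\norm{r}^2/\delta^2\bigr)\,\zeta(r).
\]
This equals $\zeta(r)$ if $\norm{r}\ge\delta$, and is within
$\varepsilon/2$ of it otherwise. Since $b$ is continuous,
Lemma~\ref{lem:relu} gives a network $B_2$ within $\varepsilon/(2R)$ of
$b$ on $S\times\{\norm{x}\le R\}$. As $|r(s)|\le R$, replacing $b$ with
$B_2$ adds an error of at most $\varepsilon/2$.
\end{proof}

\end{document}
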